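# Chance-Constraints Estimated from Replicates: Dimension-Free Risk for Independent Features and a Fixed Score

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much of the guarantee of a chance-constraint survives when an uncertain example is known only through $r$ i.i.d. replicates. The features are assumed independent, the constrained score is chosen independently of the replicates, and risk is averaged over the replicates. Suppose the constraint is enforced at a fixed level $\epsilon$ under the product of the empirical marginals. We show that, as $r\to\infty$, the worst-case risk over all dimensions and distributions is
$$\epsilon+(1+o(1))\frac{(1-\epsilon)\log r}{2r\log\log r}.$$
For $\epsilon=r^{-\alpha}$ with $\alpha\in(0,1)\setminus\{1/3,1/5,\dots\}$, the excess over $\epsilon$ is asymptotic to $\lfloor(1+\alpha)/(2\alpha)\rfloor/r$. Linear scores attain both values. The upper bounds apply to the ellipsoid-and-box constraint for interval data built from sample means and sample ranges. For $\epsilon\le1/10$, that constraint keeps its nominal level in every dimension once $r\ge13/\epsilon^2$.

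## 1 Introduction

Interval data often arise by summarizing repeated measurements. A micro-array experiment, for instance, is run a few times, and each gene is then described by a mean and a range. Bhadra, Nath, Ben-Tal and Bhattacharyya [1] represent such an example by the intersection of a box and an ellipsoid. They show that, for independent features, a linear constraint which holds on this set is violated with probability at most $\epsilon$. Their proof uses the true means and supports, whereas their experiments estimate both from replicates, in dimension up to 200. The difference is substantial. With $n$ continuous features and $r$ replicates, a fresh replicate leaves the sample box in $2n/(r+1)$ coordinates on average. This paper asks whether the guarantee nevertheless survives, and at what cost.

The idea is that sample means and ranges are the exact means and ranges of another distribution with independent features, namely the product of the empirical marginals. It is therefore enough to understand a chance-constraint enforced under that distribution. The main contribution is the asymptotically exact worst-case risk of such a constraint, for independent features and a score chosen independently of the replicates. At a fixed level $\epsilon$, one dimension gives an excess risk of at most $(1-\epsilon)/(r+1)$. Arbitrary dimension multiplies this bound by $(1+o(1))\log r/(2\log\log r)$, and no smaller factor works. At level $r^{-\alpha}$ the factor is an integer, which jumps at $\alpha=1/3,1/5,\dots$.

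Work on data-driven chance-constraints usually adds safety terms for the estimation error [2, 3]. This can give validity for all decisions at once, which is a stronger kind of guarantee than ours, but it does not describe the uncorrected constraint. Averages under the product of the empirical marginals are multi-sample U-statistics, also called product-form estimators [4, 5]. The closest existing methods give three bounds for our problem:

- Concentration of U-statistics [4] bounds the excess risk by order $r^{-1/2}$.
- Conformal prediction under a symmetry group [6] is exactly valid if the fresh replicate is included in the marginals. Removing it gives the bound $\epsilon+n(1-\epsilon)/(r+1)$.
- An average of p-values is valid up to a factor 2 [7, 8], which gives $2(1+r\epsilon)/(r+1)$.

Our bounds have no square root, no dependence on $n$ and, asymptotically, no factor 2. We are not aware of an earlier determination of the worst case.

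Section 2 contains the results and their consequences for classification. Section 3 compares the finite-sample bounds numerically, and section 4 lists what remains open.

## 2 Chance-Constraints Built from Replicates

Section 2.1 defines the risk and bounds it for every $r$. Section 2.2 finds its exact asymptotics. Section 2.3 returns to the classifier of [1].

### 2.1 Risk Bounds using Exchangeability

Let $P$ be a product distribution on $\mathbb R^n$, and let $X^0,X^1,\dots,X^r$ be independent with law $P$. The replicates $X^1,\dots,X^r$ are observed and $X^0$ is fresh. Put $N=r+1$. Let $\hat P$ be the product of the empirical marginals of $X^1,\dots,X^r$, and let $\tilde P$ be the same product formed from all $N$ vectors.

Fix a measurable score $f:\mathbb R^n\to\mathbb R$ whose small values are undesirable, such as the margin $y(w^\top x-b)$. A threshold $\hat t$ computed from the replicates satisfies the empirical chance-constraint if
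$$\hat P(f<\hat t\,)\le\epsilon. \tag{1}$$
Its *risk* is $\mathrm{Prob}(f(X^0)<\hat t\,)$, taken over all $N$ vectors. Define
$$\hat p=\hat P\big(f\le f(X^0)\big),\qquad \tilde p=\tilde P\big(f\le f(X^0)\big).$$
For the largest threshold satisfying (1), the events $f(X^0)<\hat t$ and $\hat p\le\epsilon$ coincide. The worst-case risk of (1) is therefore
$$\rho(r,\epsilon)=\sup_{n,P,f}\ \mathrm{Prob}(\hat p\le\epsilon).$$

We use two standard tools. The first is Hoeffding's orthogonal decomposition $\varphi=\sum_S\varphi_S$ on a product space. Here $\varphi_S$ depends only on the coordinates in $S$ and has mean zero in each of them, and $\varphi_{\{j\}}=\mathbf E[\varphi\mid x_j]-\mathbf E\varphi$.

The second is a consequence of Bennett's inequality [9, Theorem 2.9]. If the $Z_j$ are independent, $\mathbf EZ_j\le0$, $Z_j\le c$ and $\sum_j\mathbf EZ_j^2\le v$, then for $c,s>0$,
$$\mathrm{Prob}\Big(\sum_jZ_j\ge s\Big)\le\Big(\frac{ev}{cs}\Big)^{s/c}. \tag{2}$$

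**Theorem 1.** *Let $r\ge1$, $0<\epsilon<1$, $s>0$ and $u=\epsilon+(s+1)/r$. Then*
$$\rho(r,\epsilon)\le\min\left\{\frac{1+2r\epsilon}{r+1},\ \ u+\Big(\frac{eu}{s}\Big)^s+\frac u{r^2}\right\}.$$

*Proof.* Let $\pi$ be the uniform measure on $\Omega=\{0,\dots,r\}^n$, and write $f[i]=f(X_1^{i_1},\dots,X_n^{i_n})$ for $i\in\Omega$. Call two elements of $\Omega$ neighbours if they differ in every coordinate. Let $A$ be the set of $i$ for which at most a fraction $\epsilon$ of the neighbours $i'$ satisfy $f[i']\le f[i]$. The following lemma is the usual symmetry argument of conformal prediction [6].

**Lemma 1.** *We have $\mathrm{Prob}(\hat p\le\epsilon)=\mathbf E\,\pi(A)$, and $\mathrm{Prob}(\tilde p\le v)\le v$ for $v\in[0,1]$. If the values $f[i]$ are almost surely distinct, then also $\mathrm{Prob}(\tilde p\le v)\ge v-N^{-n}$.*

*Proof.* Fix $i\in\Omega$ and exchange $X_j^0$ with $X_j^{i_j}$ for every $j$. Since the features are independent, this preserves the joint law of the data. It turns the event $\hat p\le\epsilon$ into the event $i\in A$, and it turns $\tilde p$ into the normalized rank $\pi\{i':f[i']\le f[i]\}$. Now average over $i$. At most a fraction $v$ of the normalized ranks are $\le v$, and without ties the fraction is $\lfloor vN^n\rfloor/N^n$. □

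Let $T$ be the operator that averages over neighbours. In one coordinate it fixes constants and multiplies centred functions by $-1/r$. Hence $T\varphi_S=(-1/r)^{|S|}\varphi_S$. This spectrum, and the ratio argument that follows, are familiar from independent sets in powers of complete graphs [10].

Put $a=\pi(A)$. Let $i$ be uniform and $i'$ a uniform neighbour of $i$. The pair is exchangeable, so
$$a^2-\frac{a-a^2}{r}\le\langle 1_A,T1_A\rangle\le2\,\mathrm{Prob}\big(i\in A,\ f[i']\le f[i]\big)\le2\epsilon a.$$
Thus $a\le(1+2r\epsilon)/(r+1)$, which gives the first bound.

For the second bound we may assume $u<1$. Choose a number $c$ and a function $\varphi:\Omega\to[0,1]$ of mean $u$ which equals 1 where $f[\cdot]<c$ and 0 where $f[\cdot]>c$. The set where $f[\cdot]<c$ has measure at most $u$. If $i\in A$ and $f[i]\ge c$, then $\varphi\le1\{f[\cdot]\le f[i]\}$, and so $T\varphi(i)\le\epsilon$. Hence $a\le u+\pi(T\varphi\le\epsilon)$. Moreover,
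$$T\varphi=u-\frac1r\sum_j\varphi_{\{j\}}+\psi,\qquad \|\psi\|_2^2\le ur^{-4}.$$
Thus $T\varphi\le\epsilon$ requires $\sum_j\varphi_{\{j\}}\ge s$ or $|\psi|\ge1/r$. The $\varphi_{\{j\}}$ are independent, centred and at most 1, with total variance at most $u$. By (2) the first event has measure at most $(eu/s)^s$. By Chebyshev's inequality the second has measure at most $u/r^2$. □

### 2.2 Exact Asymptotics of the Excess Risk

Theorem 1 treats the pooled values as arbitrary. The exact answer also depends on how they fluctuate.

**Theorem 2.** *Let $r\to\infty$ in either of the following regimes.*

*(i) $\epsilon\in(0,1)$ is fixed. Put $M=\dfrac{\log r}{2\log\log r}$.*

*(ii) $\epsilon=r^{-\alpha}$ for a fixed $\alpha\in(0,1)\setminus\{1/3,1/5,\dots\}$. Put $M=\Big\lfloor\dfrac{1+\alpha}{2\alpha}\Big\rfloor$.*

*Then*
$$\rho(r,\epsilon)=\epsilon+(1+o(1))\frac{(1-\epsilon)M}{r}. \tag{3}$$
*The same formula holds if the supremum is restricted to bounded features, the score $f(x)=x_1+\dots+x_n$, and $n\le M+1$.*

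*Proof.* Throughout, $r$ is large and $\delta\in(0,1)$ is fixed. An event is called *negligible* if its probability is $o(1/r)$, uniformly in $n$, $P$ and $f$.

We may assume that $U=f(X^0)$ is uniform on $[0,1]$. To see this, add an independent feature $v$, uniform on $[0,1]$, and replace $f(x)$ by $P(f<f(x))+vP(f=f(x))$. The new score is uniform and never reverses a strict inequality of the old one. Ties between the fresh point and the atoms of $\hat P$ now have probability zero. Hence $\hat p$ almost surely does not increase.

Put $\hat F(t)=\hat P(f\le t)$ and $\tilde F(t)=\tilde P(f\le t)$, so that $\hat p=\hat F(U)$ and $\tilde p=\tilde F(U)$. Define
$$g_{t,j}(x_j)=P(f\le t\mid x_j)-t,\qquad G_t=\sum_jg_{t,j}(X_j^0),\qquad W_t=\mathbf EG_t^2.$$
The $g_{t,j}$ are the first-order components of $1\{f\le t\}$. Therefore
$$-t\le g_{t,j}\le1-t,\qquad W_t\le t,\qquad \mathbf E(G_t-G_{t'})^2\le|t-t'|. \tag{4}$$

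Let $\tau=\sqrt{\epsilon/r}\,\log r$ and $J=[\epsilon-\tau,\epsilon+\tau]$. In both regimes $\tau=o(\epsilon)$ and $(\log r)/r=o(\tau)$. Divide $J$ into $2^d$ equal intervals, where $r^3\le2^d<2r^3$, and let $\Gamma$ be the set of their endpoints.

The first step measures the effect of leaving out the fresh replicate.

**Lemma 2.** *Outside a negligible event, one of the following holds.*

*(a) $\hat p$ and $\tilde p$ are both below $\epsilon-\tau/2$, or both above $\epsilon+\tau/2$.*

*(b) $U\in J$ and*
$$\min_{t\in\Gamma}G_t-\delta M\ \le\ N(\tilde p-\hat p)\ \le\ \max_{t\in\Gamma}G_t+\delta M.$$

*Proof.* Permuting the replicates separately in each feature gives another i.i.d. sample from $P$. The measure $\hat P$ is the average of the ordinary empirical measures of all these samples. By Jensen's inequality, as in [4], the moment generating function of $\hat F(t)$ is at most that of a binomial proportion with parameters $r$ and $t$. Bernstein's bound for the binomial then gives, for $t=\epsilon\pm\tau$,
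$$\mathrm{Prob}\big(|\hat F(t)-t|\ge\tau/2\big)\le2e^{-(\log r)^2/20}.$$
The same holds for $\tilde F$. By monotonicity, (a) holds whenever $U\notin J$, outside a negligible event.

Next consider
$$R_t=\tilde F(t)-\hat F(t)-G_t/N.$$
For any bounded $\varphi$, the variables $\varphi_S\big((X_j^{i_j})_{j\in S}\big)$ are mutually orthogonal as $S$ and $(i_j)_{j\in S}$ vary. For $|S|=m\ge2$ this gives
$$\mathbf E(\tilde P\varphi_S-\hat P\varphi_S)^2=(r^{-m}-N^{-m})\|\varphi_S\|_2^2\le2r^{-3}\|\varphi_S\|_2^2.$$
For $S=\{j\}$, after $\varphi_{\{j\}}(X_j^0)/N$ is subtracted, the corresponding factor is $1/(rN^2)\le r^{-3}$. Taking $\varphi=1\{f\le t\}$ and $\varphi=1\{t'<f\le t\}$, we obtain
$$\mathbf ER_t^2\le2tr^{-3},\qquad \mathbf E(R_t-R_{t'})^2\le2|t-t'|r^{-3}.$$

We now use the dyadic argument of Rademacher and Menshov. At each of the $d+1$ dyadic subdivisions of $J$, the squared increments of $R$ have total expectation at most $4\tau r^{-3}$. For $t\in\Gamma$, the difference $R_t-R_{\epsilon-\tau}$ is a sum of at most one increment from each subdivision. Consequently
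$$\Big\|\max_{t\in\Gamma}|R_t|\Big\|_2\le\big(\sqrt{2\epsilon}+2(d+1)\sqrt\tau\big)r^{-3/2},$$
and
$$\mathrm{Prob}\Big(\max_{t\in\Gamma}|R_t|>\frac{\delta M}{2N}\Big)=O\Big(\frac{\epsilon+\tau\log^2r}{\delta^2M^2r}\Big).$$
This is $o(1/r)$, because $\tau\log^2r\to0$, while $M\to\infty$ in (i) and $\epsilon\to0$ in (ii).

Finally, for $U\in J$ let $[U^-,U^+]$ be a grid interval containing $U$. Since $\hat F$ is independent of $U$ and $\mathbf E\hat F(t)=t$, the increment $\hat F(U^+)-\hat F(U^-)$ has conditional mean at most $r^{-3}$. By Markov's inequality it is at most $r^{-3/2}$ outside a negligible event. In that case
$$\tilde F(U^-)-\hat F(U^-)-r^{-3/2}\le\tilde p-\hat p\le\tilde F(U^+)-\hat F(U^+)+r^{-3/2}.$$
Since $Nr^{-3/2}\le\delta M/2$, statement (b) follows. □

The second step shows that $G_t$ can be large only when several individual features contribute heavily. Write $W=W_{\epsilon+\tau}$.

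**Lemma 3.** *There is a constant $\eta>0$, depending only on $\delta$ and, in regime (ii), on $\alpha$, with the following property. Let $B$ be the number of $j$ with $g_{\epsilon+\tau,j}(X_j^0)>\eta/2$. Then*
$$\mathrm{Prob}(B\ge m)\le\frac{(4W/\eta^2)^m}{m!}\qquad(m=1,2,\dots). \tag{5}$$
*Outside a negligible event, $B\le\log r$ and $\max_{t\in\Gamma}G_t\le(1-\epsilon+\tau)B+\delta M$.*

*Proof.* The variable $B$ counts independent events whose probabilities sum to at most $4W/\eta^2$, by Chebyshev's inequality. A union bound over $m$-element sets gives (5). In particular, $B>\log r$ is negligible.

For $t\in J$, monotonicity of conditional probabilities gives $g_{\epsilon+\tau,j}\ge g_{t,j}-2\tau$. Once $\tau<\eta/4$, every $j$ with $g_{t,j}(X_j^0)>\eta$ is therefore counted by $B$. By (4),
$$G_t\le(1-\epsilon+\tau)B+\sum_j\min\{g_{t,j}(X_j^0),\eta\}.$$
The terms of the last sum are independent, have nonpositive means, and have total second moment at most $2\epsilon$. By (2), the sum exceeds $\delta M$ with probability at most
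$$\Big(\frac{2e\epsilon}{\eta\delta M}\Big)^{\delta M/\eta}.$$
In (i) this equals $r^{-\delta/(2\eta)+o(1)}$, since $M\log M\sim\frac12\log r$. In (ii) it is $O(r^{-\alpha\delta/\eta})$. Choose $\eta$ so small that it is $O(r^{-5})$, and sum over the $O(r^3)$ points of $\Gamma$. □

*Upper bound.* Let $k=\lceil(1+\delta)M\rceil$ in (i) and $k=M$ in (ii). Put
$$u=\epsilon+\frac{(1-\epsilon+\tau)k+2\delta M}{N}.$$
By Lemma 1,
$$\mathrm{Prob}(\hat p\le\epsilon)\le u+\mathrm{Prob}(\hat p\le\epsilon,\ \tilde p>u).$$
On the last event, alternative (a) of Lemma 2 is impossible. Outside a negligible event, Lemmas 2 and 3 then give
$$N(u-\epsilon)<N(\tilde p-\hat p)\le(1-\epsilon+\tau)B+2\delta M\le2\log r.$$
It is therefore enough to show that the event
$$B\ge k+1,\qquad U\in J,\qquad \epsilon-\frac{2\log r}{r}\le\hat F(U)\le\epsilon \tag{6}$$
is negligible.

Suppose first that $W\le8\tau$. By (5), the probability of (6) is at most $(32\tau/\eta^2)^{k+1}$. This is $o(1/r)$: in (i) we have $k\ge2$ and $\tau^3=o(1/r)$, and in (ii) we have $k\ge1$ and $\tau^2=o(1/r)$.

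Suppose next that $W>8\tau$. By (4), $\sqrt{W_t}\ge\sqrt W-\sqrt{2\tau}\ge\sqrt W/2$ for all $t\in J$. Condition on $X^0$, which determines $B$ and $U$ and is independent of $\hat F$. When $U\in J$, the claim in Appendix A shows that the last condition in (6) has conditional probability $O(\log r/\sqrt{rW})$. Using (5) and $W\le2\epsilon$, the probability of (6) is
$$O\left(\frac{(4/\eta^2)^{k+1}(2\epsilon)^{k+1/2}}{(k+1)!}\cdot\frac{\log r}{\sqrt r}\right).$$
In (i) this is $r^{-1-\delta/2+o(1)}$, because $(k+1)!=r^{(1+\delta)/2+o(1)}$. In (ii) it is $O(r^{-\alpha(M+1/2)-1/2}\log r)$, and $\alpha(M+1/2)>1/2$ by the definition of $M$.

Hence $\rho(r,\epsilon)\le u+o(1/r)$. Since $\delta$ is arbitrary, the upper bound in (3) follows.

*Lower bound.* Take $\delta<(1-\epsilon)/4$. Let $k=\lfloor(1-\delta)M\rfloor$ in (i) and $k=M$ in (ii), and put $n=k+1$. Consider the following independent variables.

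- For $j\le k$, $Z_j$ equals $-1$ with probability $\delta\epsilon/k$ and 0 otherwise.
- $Z_n$ takes the values $-1$, $0$, $k-\frac12$ with probabilities $q$, $1-\delta-q$, $\delta$.
- $V_1,\dots,V_n$ are uniform on $[0,1/(4n)]$.

The features are $X_j=Z_j+V_j$ and the score is $\sum_jX_j$. The values of $Z=\sum_jZ_j$ are at least $1/2$ apart, so the added noise does not change their order. The noise makes the $N^n$ values $f[i]$ almost surely distinct. We compose the score with its continuous distribution function. This makes it uniform and almost surely leaves $\hat p$ and $\tilde p$ unchanged.

The event $Z=-\frac12$ occurs exactly when $Z_1=\dots=Z_k=-1$ and $Z_n=k-\frac12$. Its probability is
$$\lambda=\delta(\delta\epsilon/k)^k.$$
In (i), $\lambda=r^{-(1-\delta)/2+o(1)}$. In (ii), $\lambda=\Theta(r^{-\alpha M})$, and $\alpha M<(1+\alpha)/2$ because $(1+\alpha)/(2\alpha)$ is not an integer. In both regimes $\lambda\ge4\tau$ for large $r$.

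Choose $q\in[0,\epsilon]$ so that $\mathrm{Prob}(Z\le-1)+\lambda/2=\epsilon$. This is possible by continuity, since the left side is at most $\delta\epsilon$ when $q=0$ and at least $\epsilon$ when $q=\epsilon$. The event $Z=-\frac12$ now corresponds to the score interval $[\epsilon-\lambda/2,\epsilon+\lambda/2]$, which contains $J$.

If $U\in J$, the fresh replicate therefore has $Z_1=\dots=Z_k=-1$. Moreover, $Z_j=-1$ for a single $j\le k$, together with $Z_n\le0$, forces $Z\le-1$ and hence $f\le t$ for every $t\in J$. Thus $g_{t,j}(X_j^0)\ge1-\delta-t$ for $j\le k$. The last feature contributes at least $-t$. So, on $\{U\in J\}$,
$$\min_{t\in\Gamma}G_t\ge k(1-\delta-\epsilon-\tau)-2\epsilon.$$
Put
$$u'=\epsilon+\frac{k(1-\delta-\epsilon-\tau)-2\epsilon-\delta M}{N}<\epsilon+\frac\tau2.$$
Under either alternative of Lemma 2, $\tilde p\le u'$ implies $\hat p\le\epsilon$. By Lemma 1 and $n\ge2$,
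$$\mathrm{Prob}(\hat p\le\epsilon)\ge u'-N^{-2}-o(1/r).$$
Since $\epsilon=o(M)$ in both regimes and $\delta$ can be taken arbitrarily small, the lower bound in (3) follows. □

The proof explains the value of $M$. Each feature of the fresh replicate that nearly forces a violation by itself moves $\tilde p$ above $\hat p$ by about $(1-\epsilon)/r$. The estimated threshold fluctuates over a layer of probability about $\sqrt{\epsilon/r}$. The worst distribution fills this layer with points having as many such features as possible. Their number is roughly the largest $M$ with $\epsilon^M/M!\ge\sqrt{\epsilon/r}$.

### 2.3 Classification with Estimated Means and Intervals

Let $a_j$, $b_j$ and $\mu_j$ be the minimum, maximum and mean of the observed values of feature $j$. Let $D$ be the diagonal matrix with entries
$$D_{jj}=\frac{b_j-a_j}{2}\,\sigma\Big(\frac{2\mu_j-a_j-b_j}{b_j-a_j}\Big),$$
where $D_{jj}=0$ if $a_j=b_j$. Here $\sigma$ is the function in [1, equation (4)], which is the sub-Gaussian constant of Kearns and Saul [11].

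We need two facts from [1, Lemma 1 and Appendix A]. First, $\sigma(\mu)\ge\sqrt{1-\mu^2}$. Second, every variable $Y\in[a_j,b_j]$ with mean $\mu_j$ satisfies
$$\mathbf Ee^{\theta(Y-\mu_j)}\le e^{\theta^2D_{jj}^2/2}\qquad(\theta\in\mathbb R). \tag{7}$$
With $\kappa=\sqrt{2\log(1/\epsilon)}$, put
$$\mathcal E=\{\mu+\kappa Dz:\|z\|_2\le1\},\qquad \mathcal R=\prod_j[a_j,b_j],\qquad \mathcal U=\mathcal E\cap\mathcal R.$$
By [1, Lemma 2], the cone constraint formed from these estimates requires $y(w^\top x-b)\ge1-\xi$ for all $x\in\mathcal U$. Its worst-case risk for a fixed direction is
$$\rho_{\mathcal U}(r,\epsilon)=\sup_{n,P,w}\mathrm{Prob}\Big(w^\top X^0<\min_{x\in\mathcal U}w^\top x\Big).$$
Here $P$ ranges over all product distributions, including unbounded ones.

**Theorem 3.** *Let $r\ge1$ and $\epsilon,\gamma\in(0,1)$.*

*(a) $1/(r+1)\le\rho_{\mathcal U}(r,\epsilon)\le\rho(r,\epsilon)$.*

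*(b) If $r+1>1/\gamma$, the choice $\epsilon=(\gamma(r+1)-1)/(2r)$ gives $\rho_{\mathcal U}(r,\epsilon)\le\gamma$. If $r+1<1/\gamma$, no choice does.*

*(c) If $\epsilon\le1/10$ and $r\ge13/\epsilon^2$, then $\rho_{\mathcal U}(r,\epsilon)\le\epsilon$.*

*Proof.* With one continuous feature, $X^0$ lies below the sample range with probability $1/(r+1)$. This gives the lower bound in (a).

Put $\hat t=\min_{\mathcal U}w^\top x$. We have $D_{jj}>0$ exactly when $a_j<b_j$, and $\mu$ lies in the relative interiors of both $\mathcal E$ and $\mathcal R$. The support function of $\mathcal U$ is therefore the attained infimal convolution of their support functions [12, Corollary 16.4.1]. Hence there are $v,v'$ with $v+v'=-w$ and
$$-\hat t=v^\top\mu+\kappa\|Dv\|_2+\max_{x\in\mathcal R}v'^\top x.$$
Every $x\in\mathcal R$ with $w^\top x<\hat t$ thus satisfies $v^\top(x-\mu)>\kappa\|Dv\|_2$. If $Dv=0$, there is no such $x$.

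Otherwise let $H=v^\top(x-\mu)/\|Dv\|_2$. Under $\hat P$ this variable is centred, and (7) bounds the mean of $e^{\kappa H}$ by $e^{\kappa^2/2}=1/\epsilon$. Markov's inequality gives $\hat P(w^\top x<\hat t\,)\le\epsilon$. So $\hat t$ satisfies (1), which proves (a). Part (b) follows from (a) and the first bound of Theorem 1.

For (c), apply Markov's inequality instead to the nonnegative variable $e^{\kappa H}-1-\kappa H$. This gives
$$\hat P(H>\kappa)\le\frac{\epsilon(1-\epsilon)}{1-\epsilon^2(1+2\log(1/\epsilon))}\le\frac{\epsilon(1-\epsilon)}{1-0.6\epsilon}\le\epsilon-0.4\epsilon^2,$$
where the middle step uses $\epsilon\le1/10$. Apply the second bound of Theorem 1 at level $\epsilon-0.4\epsilon^2$ with $s=4$. Since $r\ge13/\epsilon^2$, we have $u\le\epsilon-\epsilon^2/65$. The remaining two terms total at most $\epsilon^4+\epsilon^5/169<\epsilon^2/65$. □

Theorem 3 applies directly to test examples, because the trained vector $w$ is independent of their replicates. The offset and the slack may depend on the replicates in any way. The probability that the cone constraint holds while the fresh replicate has $y(w^\top X^0-b)<1-\xi$ is at most $\rho_{\mathcal U}$.

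It also applies to training examples whose constraints are inactive. Let the labels be fixed and the examples independent. The formulation of [1] minimizes
$$\tfrac12\|w\|_2^2+C\sum_i\max\Big\{0,\ 1-\min_{x\in\mathcal U_i}y_i(w^\top x-b)\Big\}.$$
Call example $i$ inactive if its inner minimum exceeds 1 at the optimum. Its term then vanishes near the optimum, so by convexity the optimum also minimizes the objective with that term deleted. By strict convexity in $w$, all minimizers of the reduced objective share one vector $w$, and this vector is independent of example $i$. Hence the probability that example $i$ is inactive and its fresh replicate has margin below 1 is at most $\rho_{\mathcal U}$.

No such bound holds for a direction chosen freely after seeing the replicates. Take two examples with opposite labels, both uniform on $[0,1]^n$. For fixed $r$ and $n\to\infty$, their sample boxes are disjoint with probability tending to 1. Some hyperplane then satisfies both cone constraints with zero slack. However, the two examples have the same law, so their probabilities of violating the margin sum to at least 1.

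## 3 Numerical Comparison

Table 1 evaluates Theorem 1 and two of the earlier bounds from section 1. The entries come from the formulas, and no simulation is involved.

The dimension-dependent bound follows from Lemma 1 and $\tilde P\ge(r/N)^n\hat P$, which gives $1-\tilde p\ge(1-n/N)(1-\hat p)$. The averaging bound holds because $(1+r\hat p)/N$ is the average of the ordinary conformal p-values of the permuted samples used in Lemma 2.

**Table 1.** Upper bounds on the risk at $\epsilon=0.1$, rounded up and capped at 1. The last column uses the first bound of Theorem 1 for $r=9$, and the second with $s=3$ otherwise.

| $r$ | Dimension-dependent, $n=200$ | Averaged p-values, any $n$ | Theorem 1, any $n$ |
|---|---|---|---|
| 9 | 1 | 0.380 | 0.280 |
| 99 | 1 | 0.218 | 0.143 |
| 999 | 0.280 | 0.202 | 0.105 |

## 4 Conclusions

For independent features and a fixed score, a chance-constraint estimated from replicates has an excess risk that tends to zero uniformly in the dimension. Theorem 2 gives its order and leading constant in two regimes. For the ellipsoid-and-box constraint of [1] with a fixed direction, a target risk $\gamma$ can be met in every dimension by adjusting $\epsilon$ as soon as $r+1>1/\gamma$.

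Two questions remain open. The lower bound in Theorem 2 concerns the exact empirical constraint, and the cone constraint has additional slack. For $\epsilon\le1/10$, we have shown only that the number of replicates it needs to keep its nominal level lies between $1/\epsilon-1$ and $\lceil13/\epsilon^2\rceil$. We have also not determined the constant in Theorem 2 at the transition points $\alpha=1/3,1/5,\dots$.

## A Anti-Concentration of $\hat F(t)$

This appendix supplies the estimate used for (6), in the notation of section 2.2.

*Claim.* Let $r\ge2$ and $W_t>0$. For every interval $I$ of length $\ell/r$,
$$\mathrm{Prob}\big(\hat F(t)\in I\big)\le\frac{18+\ell}{\sqrt{rW_t}}.$$

*Proof.* We use the following form of a theorem of Chen and Shao [13, Theorem 2.1]. Let the $Y_a$ be independent, and let $\zeta_a$ be a centred function of $Y_a$, with $\sum_a\mathbf E\zeta_a^2=1$. Put $L=\sum_a\zeta_a$. Let $\Delta$ be a function of all the variables, and let $\Delta_a$ be a function of those other than $Y_a$. With $\Phi$ the standard normal distribution function,
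$$\sup_z|\mathrm{Prob}(L+\Delta\le z)-\Phi(z)|\le6.1\sum_a\mathbf E|\zeta_a|^3+\mathbf E|L\Delta|+\sum_a\mathbf E|\zeta_a(\Delta-\Delta_a)|. \tag{8}$$

Take the $Y_a$ to be the $rn$ entries $X_j^i$. Put $\beta=(rW_t)^{-1/2}$ and $\zeta_{ij}=\beta g_{t,j}(X_j^i)$, and define $\Delta$ by
$$r\beta(\hat F(t)-t)=L+\Delta.$$
Let $\Delta_a$ be the conditional expectation of $\Delta$ given all entries except $Y_a$. Since $|\zeta_a|\le\beta$, we have $\sum_a\mathbf E|\zeta_a|^3\le\beta$.

With $\varphi=1\{f\le t\}$ we have $\Delta=r\beta\sum_{|S|\ge2}\hat P\varphi_S$. Each term of $\hat P\varphi_S$ involves exactly $|S|$ entries and is centred in each of them. By the orthogonality noted in Lemma 2,
$$\mathbf E\Delta^2=r^2\beta^2\sum_{|S|\ge2}r^{-|S|}\|\varphi_S\|_2^2\le\beta^2,$$
$$\sum_a\mathbf E(\Delta-\Delta_a)^2=r^2\beta^2\sum_{|S|\ge2}|S|\,r^{-|S|}\|\varphi_S\|_2^2\le2\beta^2.$$
By the Cauchy–Schwarz inequality, the right side of (8) is at most $(6.1+1+\sqrt2)\beta\le9\beta$. The rescaled interval has length $\ell\beta$, so its normal probability is at most $\ell\beta$. Adding the errors at its two endpoints gives the claim. □
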